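\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{arch}{Architecture}
\newtheorem*{hyp}{Hypothesis}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pd}{\mathbb{P}}
\newcommand{\Qd}{\mathbb{Q}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
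\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Pen}{Pen}

\title{A Sharp Threshold for the Optimality of Message Passing\\ on Sparse Graphs with Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider node classification on arbitrary graphs of maximum degree $\Delta$. The labels form a pairwise Markov random field with graph signal-to-noise ratio $\Gamma$, and every node carries a noisy feature. We ask when a local architecture can match the Bayes classifier that sees all of the data. If $(\Delta-1)\Gamma\le1$, an explicit message-passing architecture does so on every graph, for any number of classes and any feature distributions. We prove that this threshold is sharp, and we compute the exact loss beyond it for two heterophilous classes. The worst-case excess error of the architecture tends to $m/2$, where $m$ is the spontaneous magnetization of the Ising model on the $\Delta$-regular tree. No local classifier does better: for all sufficiently weak features, there are graphs on which the Bayes accuracy is nearly $(1+m)/2$, while every classifier of radius $c\log n$ is nearly at chance, even if it knows the whole graph. Under the randomized Gap Exponential Time Hypothesis, the same lower bound holds for every classifier, local or not, that runs in time $2^{cn}$. Under this hypothesis, message passing is therefore minimax optimal among efficient classifiers at every strength of heterophily.
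\end{abstract}

\section{Introduction}
A message-passing graph neural network (GNN) labels a node using the features within a bounded distance from it. Other architectures, such as graph transformers, let all nodes interact. A basic question is whether this extra freedom has statistical value on sparse graphs. The question is most often raised for heterophilous data, where adjacent nodes tend to have different labels and standard GNNs can perform poorly \cite{zhu}.

Baranwal, Fountoulakis and Jagannath \cite{bfj} introduced a notion of local Bayes optimality on the sparse contextual stochastic block model (CSBM), and argued that message passing is the right architecture for that model. Their comparison is among local classifiers, and their graphs are locally trees. They name cycles as the obstacle to larger neighbourhoods, and they leave open what happens on data that is not tree-like.

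In this paper the graph is arbitrary, apart from a bound on its degree, and the benchmark is the unrestricted Bayes classifier. We find the exact range of graph signals in which message passing is guaranteed to meet this benchmark. Outside that range we find its exact worst-case loss for two heterophilous classes, and we show that neither local nor (conditionally) efficient classifiers can reduce it.

\paragraph{Related Work.}
For block models with side information, the comparison of local and global classifiers goes back to \cite{kms,mx}. Yu and Polyanskiy \cite{yp} proved that belief propagation is globally optimal for two symmetric classes with symmetric side information, at every signal strength. The value of depth in the same model is studied in \cite{depth}, where it is governed by the Kesten--Stigum threshold. El Alaoui and Montanari \cite{am} showed that local algorithms are nearly optimal for a class of estimation problems on amenable graphs, and that they can fail for synchronization over large alphabets on random regular graphs. Rebeschini and van Handel \cite{rvh} showed that conditioning a random field on observations can destroy its decay of correlations, and that this does not happen under monotonicity assumptions. These works do not give a threshold that is valid across all sparse graphs.

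Such a threshold is known for approximate counting. For antiferromagnetic two-spin systems, counting is easy in the uniqueness regime of the tree \cite{weitz,sst} and hard in the non-uniqueness regime \cite{sly,slysun,gsv}. Our positive result combines known tools from this area: the vertex-splitting recursion of Weitz \cite{weitz}, extended to many spins in \cite{nt}, and Birkhoff's contraction \cite{birkhoff} in its sharp form \cite{cf}. The hardness results for counting do not carry over to classification. A classifier faces typical features rather than adversarial ones, and these features give it a noisy copy of the answer.

The main new results are the two lower bounds. They use the bipartite gadgets of Sly and Sun \cite{sly,slysun}, which we analyze through \cite{mms}. For local classifiers we arrange the gadgets in the pattern of Cai, F\"urer and Immerman \cite{cfi}, so that an error-correcting code acts on the graph by automorphisms. For efficient classifiers we use an expander encoding in the style of \cite{abnnr}. We also use the observation that weak advice can be guessed at a small exponential cost, which appears for constraint satisfaction in \cite{gmm}.

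\paragraph{Our Contributions.}
Let $\Gamma$ be the signal-to-noise ratio (SNR) of the graph, and let $m=m(\Delta,\Gamma)$ be the tree magnetization. Both are defined in Section~\ref{sec:model}, and $m>0$ exactly when $(\Delta-1)\Gamma>1$.
\begin{enumerate}
\item We give a linear-time architecture whose excess error over the Bayes classifier vanishes with depth, uniformly over graphs, nodes and feature distributions, when $(\Delta-1)\Gamma\le1$. For two classes and any $\Gamma$, its limiting excess error is at most $m/2$ (Theorem~\ref{thm:upper}).
\item We prove, with no complexity assumption, that the value $m/2$ cannot be improved by any classifier of radius $c\log n$ on two-class heterophilous data (Theorem~\ref{thm:local}). In particular, the threshold is sharp.
\item Assuming Gap-ETH, a worst-case hypothesis, we prove that $m/2$ cannot be improved by any classifier that runs in time $2^{cn}$ (Theorem~\ref{thm:efficient}). A gap between statistical and computational performance thus opens exactly at the threshold.
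\end{enumerate}

\section{Architecture}
The architecture modifies belief propagation in two ways. Messages travel along self-avoiding paths, which accounts for cycles exactly. Also, each message is a set of likelihood vectors, which accounts for the part of the graph that has not been seen.

The input is a graph $G$ with a nonzero weight vector $\phi_v\in[0,\infty)^C$ at every node, where $C$ is the number of classes. One may think of $\phi_v$ as the output of an MLP applied to the feature $\bX_v$. The other parameter is a symmetric $C\times C$ matrix $\bB$ with positive entries and rows $\bB_i$. Products of vectors are entrywise.

Fix an order on the nodes, and let $v$ have neighbours $u_1<\dots<u_d$. For classes $i<j$ and $k\in[d]$, let $\phi^{ijk}$ be the weights on $G-v$ obtained by multiplying $\phi_{u_l}$ by $\bB_j$ for $l<k$, and by $\bB_i$ for $l>k$.

\begin{arch}\label{arch}
Let $\cM_0(G,\phi,v)=(0,\infty)^C$. For $\ell\ge1$, let $I^{ijk}$ be the smallest closed interval containing
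\[
\left\{\frac{\inner{\bB_i,\phi_{u_k}\lambda}}{\inner{\bB_j,\phi_{u_k}\lambda}}:\ \lambda\in\cM_{\ell-1}(G-v,\phi^{ijk},u_k)\right\},
\]
and define
\[
\cM_\ell(G,\phi,v)=\Big\{\lambda\in(0,\infty)^C:\ \lambda_i/\lambda_j\in\textstyle\prod_{k=1}^d I^{ijk}\ \text{ for all } i<j\Big\},
\]
where a product of intervals is the set of products of their elements. Let $\cP_v$ be the closure of $\{\phi_v\lambda/\inner{\phi_v,\lambda}:\lambda\in\cM_\ell(G,\phi,v)\}$. The depth-$\ell$ prediction at $v$ is drawn from a distribution $\pi$ on $[C]$ that minimizes
\[
\max_{p\in\cP_v}\Big(\max_i p_i-\inner{\pi,p}\Big).
\]
\end{arch}

A message is described by $\binom C2$ intervals, whose endpoints are found by linear programming. A recursive call is indexed by a self-avoiding path of length at most $\ell$, with a pair of classes at each step. Given node identifiers, all predictions can therefore be computed in $O(\ell)$ rounds of message passing. This takes $O(n)$ operations for fixed $\ell$, $C$ and $\Delta$.

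\section{Theoretical Analysis and Discussion}
We first fix the benchmark and the data model. We then state the guarantee for Architecture~\ref{arch}, and compare it with all local classifiers and with all efficient classifiers.

\subsection{Global Bayes Optimality}
Let $G$ be a fixed graph on $n$ nodes, with random labels $y$ and features $\bX$. A classifier $h$ is a possibly randomized map from $(G,\bX)$ to predictions $(h_v)_v$. Its error is
\[
\cE_G(h)=\frac1n\sum_v\Prob(h_v\ne y_v).
\]
The \emph{Bayes error} is $\cE^*_G=\min_h\cE_G(h)$, and the \emph{regret} of $h$ is $\cE_G(h)-\cE^*_G$.

\begin{definition}[$\ell$-local classifier]
A classifier is $\ell$-local if each $h_v$ depends on $\bX$ only through the features within distance $\ell$ of $v$. It may depend on $G$ in any way.
\end{definition}

This class is larger than the one in \cite{bfj}. It contains every depth-$\ell$ message-passing GNN of any width, even one supplied with node identifiers or with positional encodings computed from the whole graph. Architecture~\ref{arch} uses only the $\ell$-neighbourhood.

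\subsection{Data Model}\label{sec:model}
Let $G$ have maximum degree at most $\Delta$, where $\Delta\ge3$. The labels $y\in[C]^n$ have the law
\[
\Prob(y)\propto\prod_{uv\in E(G)}\bB_{y_uy_v}.
\]
Given $y$, the features $\bX_v\sim\Pd_{y_v}$ are independent. The distributions $\Pd=\{\Pd_i\}$ are arbitrary, with densities $\rho_i$. We run Architecture~\ref{arch} with the matrix $\bB$ and with $\phi_v=(\rho_i(\bX_v))_{i\in[C]}$. If $G$ is a tree and $\bB$ has constant row sums, the labels follow the broadcast process that appears in the local limit of the CSBM. The model is thus the Markov extension of that limit to graphs with cycles.

The graph SNR is
\[
\Gamma=\tanh\beta,\qquad\text{where}\quad e^{4\beta}=\max_{i,j,k,l}\frac{\bB_{ik}\bB_{jl}}{\bB_{il}\bB_{jk}}.
\]
Put $f(w)=\artanh(\Gamma\tanh w)$, and define
\begin{equation}\label{eq:m}
w_0=\infty,\qquad w_{k+1}=(\Delta-1)f(w_k),\qquad m_\ell=\tanh\big(\Delta f(w_{\ell-1})\big).
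\end{equation}
The sequence $w_k$ decreases to the largest solution $w_*$ of $w=(\Delta-1)f(w)$. Hence $m_\ell$ decreases to
\[
m=m(\Delta,\Gamma)=\tanh\big(\Delta f(w_*)\big).
\]
This is the spontaneous magnetization of the Ising model on the $\Delta$-regular tree. For $\Gamma>0$, the function $f$ is strictly concave on $[0,\infty)$ with $f'(0)=\Gamma$. So $m>0$ if and only if $(\Delta-1)\Gamma>1$.

The \emph{heterophilous model} is the case of two classes $\pm1$, where $\bB$ has diagonal entries $a$ and off-diagonal entries $b>a$. Here $\Gamma=(b-a)/(b+a)$, which is the graph SNR of \cite{bfj}, and $\bB_{yy'}\propto1-\Gamma yy'\propto e^{-\beta yy'}$. We measure the strength of the features by $\gamma\in[0,1]$, where
\[
\Qd=\frac{\Pd_++\Pd_-}2,\qquad \psi=\frac{\rho_+-\rho_-}{\rho_++\rho_-},\qquad \gamma^2=\E_{\Qd}\psi^2 .
\]
For example, if each feature is the label flipped with probability $p\le1/2$, then $\gamma=1-2p$.

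\subsection{Performance of the Architecture}
\begin{theorem}[Regret on every graph]\label{thm:upper}
For any $C$, $\bB$, $\Pd$, any graph of maximum degree at most $\Delta$, and any $\ell\ge1$, the misclassification probability of Architecture~\ref{arch} at each node exceeds that of the Bayes classifier by at most $2m_\ell$. If $C=2$, it exceeds it by at most $m_\ell/2$.
\end{theorem}

The regret therefore tends to zero when $(\Delta-1)\Gamma\le1$. Since $f(w)\le\Gamma w$ and $f(\infty)=\beta$, we have $m_\ell\le\Delta\beta((\Delta-1)\Gamma)^{\ell-1}$. So strictly below the threshold, depth $O(\log(1/\eps))$ gives regret $\eps$.

\subsection{Comparison with Local Classifiers}
Theorem~\ref{thm:upper} allows for the worst possible data outside the neighbourhood. One might expect it to be very loose, since the data is in fact random. Indeed, on the two-class symmetric CSBM with symmetric features, the regret of belief propagation vanishes for every $\Gamma$ \cite{yp}. Our main result is that on general graphs the bound is exact.

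\begin{theorem}[Lower bound for local classifiers]\label{thm:local}
Consider the heterophilous model with $(\Delta-1)\Gamma>1$. For every $\eps\in(0,1)$ and $g\ge3$ there are $\gamma_0,c>0$ with the following property. For every pair of feature distributions with $0<\gamma\le\gamma_0$, there are infinitely many graphs $G$, of maximum degree at most $\Delta$ and girth at least $g$, such that
\begin{equation}\label{eq:gap}
\cE^*_G\le\frac{1-m}2+\eps\qquad\text{and}\qquad\cE_G(h)\ge\frac12-\eps
\end{equation}
for every $(c\log n)$-local classifier $h$.
\end{theorem}

The feature distributions stay fixed as $n$ grows. Some upper bound on $\gamma$ is needed, since perfect features make the problem trivial.

The threshold $(\Delta-1)\Gamma=1$ lies strictly below the Kesten--Stigum threshold $(\Delta-1)\Gamma^2=1$. For instance, let $\Delta=3$ and $b=4a$. Then $(\Delta-1)\Gamma^2=0.72$ and $m=2/\sqrt5$. The theorem gives graphs on which the Bayes class accuracy exceeds $94\%$, while no local classifier reaches $51\%$.

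The mechanism is as follows. Above the threshold, a large bipartite expander settles into one of two phases, and so it stores one bit. Heterophilous edges can impose parity checks on many such bits. We choose checks that define a code of very low rate, so that weak features suffice to decode it globally. Inside a neighbourhood, however, a parity check is useless unless three of its four bits are already known.

\subsection{Comparison with Efficient Classifiers}
Theorem~\ref{thm:local} leaves open whether a global architecture could close the gap. We rule this out under the following standard hypothesis \cite{dinur,mr}. The bound on the number of occurrences is without loss of generality, by the reduction in \cite{py}.

\begin{hyp}[Randomized Gap-ETH]
There are constants $c_0,\delta_0,D>0$ with the following property. Consider 3-CNF formulas on $n_0$ variables, each occurring in at least one and at most $D$ clauses. No bounded-error randomized algorithm with running time $2^{c_0n_0}$ distinguishes the satisfiable formulas from those in which every assignment violates at least a $\delta_0$ fraction of the clauses.
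\end{hyp}

We call the feature distributions \emph{finite} if they have finite support and rational probabilities.

\begin{theorem}[Lower bound for efficient classifiers]\label{thm:efficient}
Assume randomized Gap-ETH, and consider the heterophilous model with $(\Delta-1)\Gamma>1$. For every $\eps\in(0,1)$ and $g\ge3$ there is $\gamma_0>0$ with the following property. For all finite feature distributions with $0<\gamma\le\gamma_0$, there is $c>0$ such that every randomized algorithm $h$ with running time $2^{cn}$ satisfies \eqref{eq:gap} on infinitely many graphs of maximum degree at most $\Delta$ and girth at least $g$.
\end{theorem}

Letting $\ell\to\infty$ in Theorem~\ref{thm:upper} and $\eps\to0$ in the two lower bounds gives the exact minimax regret.

\begin{corollary}[Minimax optimality of message passing]
In the heterophilous model, for every $\Delta\ge3$ and $\Gamma\in(0,1)$,
\[
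\sup_{\Pd}\ \inf_h\ \sup_G\ \big(\cE_G(h)-\cE^*_G\big)=\frac{m(\Delta,\Gamma)}2,
\]
where $h$ ranges over classifiers of bounded radius and $G$ over graphs of maximum degree at most $\Delta$. Under randomized Gap-ETH, the same identity holds when $h$ ranges over polynomial-time algorithms and $\Pd$ over finite feature distributions. Architecture~\ref{arch} attains this value as $\ell\to\infty$.
\end{corollary}

\section{Proofs}
Logarithms are natural, and $\Ent$ denotes Shannon entropy.

\subsection{Preliminary Results}
The derivative $f'$ is even and nonincreasing on $[0,\infty)$. Hence
\begin{equation}\label{eq:centre}
f(x+w)-f(x-w)\le2f(w)\qquad\text{for all } x\in\mathbb R,\ w\ge0,
\end{equation}
and the same holds for $\tanh$ in place of $f$. The first lemma is the form of Birkhoff's contraction that we need.

\begin{lemma}\label{lem:birkhoff}
Let $U,V$ be positive random variables with $\sup U/\inf U\le e^{4\beta}$ and $\sup V/\inf V\le e^{4w}$, where $w<\infty$. Then $\E[UV]\le e^{4f(w)}\,\E U\,\E V$.
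\end{lemma}
\begin{proof}
Rescale so that $U\in[e^{-2\beta},e^{2\beta}]$ and $V\in[e^{-2w},e^{2w}]$. Randomly round $U$ to $e^{2\beta A}$, with $A\in\{\pm1\}$, preserving its conditional mean given $(U,V)$. The three expectations do not change. The ratio $\E[UV]/\E V$ is now largest when $V=e^{2wA}$. If $A$ is constant, we are done. Otherwise write $\Prob(A=\pm1)\propto e^{\pm x}$. Since $e^{2f(z)}=\cosh(z+\beta)/\cosh(z-\beta)$, we get $\E U=e^{2f(x+\beta)}$ and $\E[UV]/\E V\le e^{2f(x+\beta+2w)}$. Now apply \eqref{eq:centre}.
\end{proof}

\begin{lemma}\label{lem:weak}
Consider two classes, and let $\Pd_y$ be the joint law of the features of $k$ nodes with given labels $y$. Then $\Pd_y(A)^2\le e^{k\gamma^2}\Qd^{\otimes k}(A)$ for every event $A$. If $k\gamma^2\le18\kappa\le1$, then $d_{\rm TV}(\Pd_y,\Qd^{\otimes k})\le3\sqrt\kappa$.
\end{lemma}
\begin{proof}
The density of $\Pd_y$ with respect to $\Qd^{\otimes k}$ is $\prod_v(1+y_v\psi(\bX_v))$. Its second moment is $(1+\gamma^2)^k\le e^{k\gamma^2}$. Both claims follow from Cauchy--Schwarz, using $e^x-1\le2x$ on $[0,1]$.
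\end{proof}

Suppose that $(\Delta-1)\Gamma>1$. Put $\bar m=\tanh w_*>0$, and let $q$ be the law on $\{\pm1\}$ with mean $\bar m$. In the plus state of the ferromagnetic Ising model on the $\Delta$-regular tree, the spins of an edge have the law $\nu(x,x')\propto e^{\beta xx'}q(x)q(x')$, and each spin has mean $m$.

\begin{fact}[{\cite[Theorems 2.4 and 2.5]{mms}}]\label{fact:mms}
Let $(\Delta-1)\Gamma>1$. Consider a sequence of $\Delta$-regular graphs that converges locally to the tree and has edge expansion bounded away from zero. Let $\sigma$ have law proportional to $\exp(\beta\sum_{uv\in E}\sigma_u\sigma_v)$, conditioned on $\sum_v\sigma_v>0$. Then, uniformly over functions $\varphi_e:\{\pm1\}^2\to[-1,1]$,
\[
\E\Big|\frac1{|E|}\sum_{e\in E}\big(\varphi_e(\sigma_e)-\nu(\varphi_e)\big)\Big|\longrightarrow0,
\]
where $\sigma_e$ is the pair of spins on the edge $e$.
\end{fact}

The first cited theorem gives convergence of the mean, and the second gives vanishing variance. Uniformity holds because the functions may vary arbitrarily along the sequence.

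\subsection{Analysis of the Architecture}
\begin{theorem*}[Restatement of Theorem~\ref{thm:upper}]
At each node, the excess misclassification probability of Architecture~\ref{arch} is at most $2m_\ell$, and at most $m_\ell/2$ if $C=2$.
\end{theorem*}
\begin{proof}
Let $Z(G,\phi)=\sum_y\prod_u\phi_u(y_u)\prod_{uu'\in E}\bB_{y_uy_{u'}}$. Let $\lambda_i(G,\phi,v)$ be the value of $Z$ on $G-v$ after the weights of all neighbours of $v$ are multiplied by $\bB_i$. The posterior of $y_v$ is proportional to $\phi_v\lambda(G,\phi,v)$. Changing these multipliers from $\bB_i$ to $\bB_j$ one neighbour at a time gives the telescoping product
\[
\frac{\lambda_i(G,\phi,v)}{\lambda_j(G,\phi,v)}=\prod_{k=1}^d
\frac{\inner{\bB_i,\phi_{u_k}\lambda(G-v,\phi^{ijk},u_k)}}{\inner{\bB_j,\phi_{u_k}\lambda(G-v,\phi^{ijk},u_k)}}.
\]
By induction, $\lambda(G,\phi,v)\in\cM_\ell(G,\phi,v)$. So the true posterior belongs to $\cP_v$.

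Define the diameter of a message as the supremum of $\log\frac{\lambda'_i\lambda_j}{\lambda'_j\lambda_i}$ over its elements $\lambda,\lambda'$ and all classes $i,j$. Suppose that $\lambda,\lambda'$ lie in a message of diameter at most $4w$ at a node $u$. Draw a class $l$ with probability proportional to $\bB_{jl}\phi_u(l)\lambda_l$. Lemma~\ref{lem:birkhoff}, applied to $U=\bB_{il}/\bB_{jl}$ and $V=\lambda'_l/\lambda_l$, gives
\[
\frac{\inner{\bB_i,\phi_u\lambda'}}{\inner{\bB_j,\phi_u\lambda'}}\le e^{4f(w)}\frac{\inner{\bB_i,\phi_u\lambda}}{\inner{\bB_j,\phi_u\lambda}}.
\]
This also holds for $w=\infty$, since $f$ is nondecreasing. A message built from $d$ neighbours, whose messages have diameter at most $4w$, thus has diameter at most $4df(w)$.

In every recursive call the parent has been deleted, so $d\le\Delta-1$. By \eqref{eq:m}, the message at the root has diameter at most $4W$, where $W=\Delta f(w_{\ell-1})$. The odds of any set of classes therefore vary by a factor of at most $e^{4W}$ over $\cP_v$. By \eqref{eq:centre} for $\tanh$, the set $\cP_v$ has total variation diameter at most $\tanh W=m_\ell$.

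Given $\bX$, the excess error is $\max_ip_i-\inner{\pi,p}$, where $p$ is the posterior. It suffices to find one $\pi$ for which this quantity is small on all of $\cP_v$. The point mass at the mode of any element of $\cP_v$ gives at most $2m_\ell$.

For $C=2$, the means of $y_v$ under the elements of $\cP_v$ fill an interval $[x_-,x_+]$ of length at most $2m_\ell$. If $x_-\ge0$ or $x_+\le0$, a point mass gives excess zero. Otherwise predict $+1$ with probability $x_+/(x_+-x_-)$. The excess is then at most $x_+|x_-|/(x_++|x_-|)\le m_\ell/2$.
\end{proof}

\subsection{Networks of Magnets}
From now on we work in the heterophilous model with $(\Delta-1)\Gamma>1$, and we fix $g$. This section builds the components used by both lower bounds. Part (i) of the next lemma is the gadget property of \cite{sly,slysun}. Part (ii) is what we need for classification.

\begin{lemma}[Magnets]\label{lem:magnet}
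Fix $t\ge1$ and $\eta>0$. For every large even $N$ there is a bipartite graph on $N$ nodes, with sides given by $s_v\in\{\pm1\}$, maximum degree at most $\Delta$ and girth at least $g$. It has $t$ \emph{terminals} on each side, of degree $\Delta-1$ and at pairwise distance at least $g$. There is an odd function $S(y)\in\{\pm1\}$, called the \emph{phase}, such that the following hold for the labels of this graph, conditionally on either value of $S$.
\begin{enumerate}
\item[(i)] The joint law of the variables $Ss_vy_v$ at the terminals is within a factor $e^{\pm\eta}$ of $q^{\otimes2t}$.
\item[(ii)] For every $x\in[-1,1]^N$, we have $\E\big|\frac1N\sum_vx_v(y_v-ms_vS)\big|\le\eta e^{-4\beta t}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\Delta$-regular bipartite graphs of girth at least $g$ that satisfy the assumptions of Fact~\ref{fact:mms}. Random regular bipartite graphs provide these for all large even $N$ \cite{wormald,bdh}. The spins $\sigma_v=s_vy_v$ are ferromagnetic. Let $S=\sgn\sum_v\sigma_v$, with ties broken by the spin of a fixed node. Given the spins on one side, those on the other side are independent and uniformly nondegenerate. So ties have probability $O(N^{-1/2})$, and Fact~\ref{fact:mms} applies conditionally on $S=1$. By symmetry we only need to treat this case.

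Choose independent uniform edges $e_1,\dots,e_{2t}$. For fixed pairs $\omega_1,\dots,\omega_{2t}\in\{\pm1\}^2$, let $\Pi$ be the probability, given these edges, that $\sigma_{e_i}=\omega_i$ for all $i$. By Fact~\ref{fact:mms}, the fraction of edges with $\sigma_e=\omega$ tends to $\nu(\omega)$ in probability. Hence $\E\Pi\to\prod_i\nu(\omega_i)$.

Let $\sigma'$ be an independent copy of $\sigma$. Applying Fact~\ref{fact:mms} conditionally on $\sigma'$ shows that the fraction of edges with $\sigma_e=\sigma'_e=\omega$ tends to $\nu(\omega)^2$. Hence $\E\Pi^2\to\prod_i\nu(\omega_i)^2$, and $\Pi\to\prod_i\nu(\omega_i)$ in probability. We can therefore fix edges, at pairwise distance at least $g$, for which this convergence holds for all choices of the $\omega_i$.

Delete these edges. This reweights the law of $\sigma$ by $\prod_{uv\in\{e_i\}}e^{-\beta\sigma_u\sigma_v}$, which turns each $\nu$ into $q\otimes q$. Take one endpoint of each deleted edge as a terminal, $t$ on each side. This gives (i). The reweighting has density at most $e^{4\beta t}$, so (ii) follows from Fact~\ref{fact:mms} for large $N$.
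\end{proof}

A \emph{$t$-network} consists of $r$ disjoint copies of the magnet, indexed by $u$, together with \emph{connectors}. A connector is a tree of maximum degree at most three, possibly a single edge, whose leaves are terminals and whose internal nodes are new. Each terminal lies in at most one connector, and there are at most $tr$ internal nodes in total.

A network has maximum degree at most $\Delta$. Its girth is at least $g$, because a cycle that is not inside a magnet must cross some magnet between two distinct terminals. We write $S=(S_u)$ for the vector of phases, and $u(v)$ for the magnet containing $v$.

For a connector $T$ and an even set $A$ of its leaves, let $T_A$ be the unique set of edges of $T$ whose odd-degree nodes are exactly $A$. Define
\begin{equation}\label{eq:W}
W_T(S)=\sum_{A\text{ even}}(-\Gamma)^{|T_A|}\prod_{v\in A}\bar m s_vS_{u(v)}.
\end{equation}
For a single edge $vv'$, this is proportional to $\exp(-Js_vs_{v'}S_{u(v)}S_{u(v')})$, where
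\[
J=\artanh(\Gamma\bar m^2)>0.
\]

We choose parameters in the following order. First we fix $\kappa\in(0,1/18)$, which is roughly the feature SNR of a whole magnet, and we put
\[
\delta=m^2\kappa^3/9,\qquad\eta=\delta/4 .
\]
Next we fix $t$. Finally, for $0<\gamma\le\gamma_0$, we choose an even $N$ with $\kappa\le N\gamma^2\le2\kappa$. Here $\gamma_0=\gamma_0(\kappa,t)$ is small enough that such an $N$ exists, satisfies $N\ge t/\eta$, and is large enough for Lemma~\ref{lem:magnet}. None of these constants depends on $r$.

\begin{lemma}\label{lem:network}
With these parameters, every $t$-network $G$ has the following properties.
\begin{enumerate}
\item[(a)] $\Prob(S)\propto e^{\mathrm{err}(S)}\prod_TW_T(S)$, where $|\mathrm{err}(S)|\le\eta r$.
\item[(b)] For any classifier $h$, put $z_u=\frac1N\sum_{v:u(v)=u}s_vh_v$. Then
\[
\Big|1-2\cE_G(h)-\frac mr\,\E\inner{z,S}\Big|\le15\sqrt\kappa .
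\]
\item[(c)] If $\Ent(S)\le\delta r$, then $\cE^*_G\le(1-m)/2+9\sqrt\kappa$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Expand $\prod_{vv'\in T}(1-\Gamma y_vy_{v'})$ and average over the internal labels of $T$. The result is the positive function $\sum_A(-\Gamma)^{|T_A|}\prod_{v\in A}y_v$. Without the connectors, the magnets are independent and their phases are uniform. Now apply Lemma~\ref{lem:magnet}(i) to each magnet.

(b) Let $\cO_u$ consist of $S_u$ and all labels and features outside magnet $u$. Given $\cO_u$, the labels in that magnet have the conditional law of Lemma~\ref{lem:magnet}, reweighted by at most $2t$ external edges. The reweighting has density at most $e^{4\beta t}$. Hence, for all $x\in[-1,1]^N$,
\begin{equation}\label{eq:thermal}
\E\bigg[\,\Big|\frac1N\sum_{v:u(v)=u}x_v(y_v-ms_vS_u)\Big|\ \bigg|\ \cO_u\bigg]\le\eta .
\end{equation}
Choosing the signs $x_v$ suitably shows that $|\E[y_v\mid\cO_u]-ms_vS_u|$ is at most $\eta$ on average over the magnet.

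Now reveal also the features $\bX^{u}$ inside the magnet. For any function $F(\cO_u,\bX^u)$ with values in $[-1,1]$, we claim that
\[
\E\big[F\cdot(y_v-\E[y_v\mid\cO_u])\big]\le12\sqrt\kappa .
\]
Indeed, the left side vanishes if $\bX^u$ is replaced by an independent sample from $\Qd^{\otimes N}$. By Lemma~\ref{lem:weak}, this replacement changes the joint law by at most $3\sqrt\kappa$ in total variation, and the integrand lies in $[-2,2]$. Since $(S,\bX)$ is determined by $(\cO_u,\bX^u)$, we obtain
\[
\frac1N\sum_{v:u(v)=u}\E\big|\E[y_v\mid S,\bX]-ms_vS_u\big|\le\eta+12\sqrt\kappa .
\]
Finally, $1-2\cE_G(h)=\frac1n\sum_v\E[h_vy_v]$, and internal nodes form at most an $\eta$ fraction of the graph. The total discrepancy is at most $3\eta+12\sqrt\kappa\le15\sqrt\kappa$.

(c) We have $\E[\psi(\bX_v)\mid y]=\gamma^2y_v$ and $\E[\psi(\bX_v)^2\mid y]\le2\gamma^2$. Define
\[
Y_u=\frac1{mN\gamma^2}\sum_{v:u(v)=u}s_v\psi(\bX_v),\qquad\xi=Y-\E[Y\mid y],\qquad\hat S=\E[S\mid\bX].
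\]
By \eqref{eq:thermal}, $\E|S_u-\E[Y_u\mid y]|\le\eta/m$. Since $Y$ is a function of $\bX$ and $\E\inner{S,\xi}=0$,
\[
\E\|S-\hat S\|^2=\E\inner{S-\hat S,S-Y}\le\frac{2\eta r}m+\E\inner{\hat S,\xi}.
\]

Let $S'$ be a sample from the posterior of $S$, drawn independently of $y$ given $\bX$. Then $\E\inner{\hat S,\xi}=\E\inner{S',\xi}$. The mutual information between $S'$ and $(y,\bX)$ is at most $\Ent(S')=\Ent(S)\le\delta r$.

Fix $x\in\{\pm1\}^r$ and condition on $y$. Then $\sqrt\delta\inner{x,\xi}$ is a sum of independent centred terms, each bounded by $2\sqrt\delta/(m\kappa)\le1$. Their total variance is at most $2\delta r/(m^2\kappa)$. Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\log\E e^{\sqrt\delta\inner{x,\xi}}\le2\delta r/(m^2\kappa)$. The Donsker--Varadhan inequality now gives
\[
\sqrt\delta\,\E\inner{S',\xi}\le\delta r+\frac{2\delta r}{m^2\kappa}\le\frac{3\delta r}{m^2\kappa}.
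\]
Therefore $\frac mr\E\|S-\hat S\|^2\le2\eta+\sqrt\kappa\le3\sqrt\kappa$.

Take $h_v=s_v\sgn\hat S_{u(v)}$ on the magnets. Then $\E[z_uS_u]=\E|\hat S_u|\ge1-\E(S_u-\hat S_u)^2$, and part (b) gives $1-2\cE_G(h)\ge m-18\sqrt\kappa$.
\end{proof}

\subsection{Lower Bound for Local Classifiers}
\begin{theorem*}[Restatement of Theorem~\ref{thm:local}]
For every $\eps\in(0,1)$ there are $\gamma_0,c>0$ such that, whenever $0<\gamma\le\gamma_0$, infinitely many networks satisfy \eqref{eq:gap} for all $(c\log n)$-local classifiers.
\end{theorem*}
\begin{proof}
Take $\kappa=(\eps/500)^2$.

\medskip\noindent\emph{Step 1: a code of low rate.}
Let $L$ be a large constant. Choose $3L$ matrices $A_{l,i}$, for $l\in[L]$ and $i\in[3]$, that freely generate a subgroup of $\mathrm{SL}_2(\mathbb Z)$. Reduce them modulo a large prime, and let $M$ be the order of the corresponding finite group $\mathrm{SL}_2$. For each element $x$ of that group there are variables $(l,x)$, for $0\le l\le L$. For $l\ge1$ there is a check with \emph{output} $(l,x)$ and \emph{inputs} $(l-1,xA_{l,i})$, $i\in[3]$.

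A codeword is an assignment of signs to the variables that has product $+1$ on each check. Codewords are parametrized freely by their values on layer $0$. Each variable lies in at most four checks.

The factor graph, which joins each check to its variables, has girth at least $c_L\log M$ for some $c_L>0$. This is the argument of Margulis \cite{margulis}. A cycle of length $j$ gives a nonempty reduced word of length at most $j$ that is the identity modulo the prime. Over $\mathbb Z$ this word is not the identity, and its entries are at most exponential in $j$.

\medskip\noindent\emph{Step 2: the network.}
For each variable $e$, take two magnets $(e,+)$ and $(e,-)$. For each check $k$, take eight magnets $(k,\omega)$, one for each sign pattern $\omega$ on the variables of $k$ with product $-1$. The number of magnets satisfies $10LM\le r\le12LM$.

Let $j_0$ be a large even integer. A \emph{module} for the check $k$ consists of the following connectors, whose terminals all lie on the side $s_v=+1$.
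\begin{itemize}
\item For each variable $e$ of $k$, there is one edge between $(e,+)$ and $(e,-)$.
\item For each variable $e$ of $k$ and each sign $x$, there is one tree. It joins a terminal of $(e,x)$ to a new node with two children. Each child is joined, by two paths of length $j_0$, to two of the four magnets $(k,\omega)$ with $\omega_e=x$. These four magnets are divided between the children according to $\omega_{e'}$, where $e'$ follows $e$ in a fixed cyclic order on the variables of $k$.
\end{itemize}
Give each check $K$ modules, where $K$ is a large constant. Allocate terminals in the same way in the two magnets of a variable, and in the same way in the eight magnets of a check. The result is a $t$-network with $t=8K(4j_0+3)$, and each check has at most $t$ internal nodes.

Every codeword $\mathsf c$ induces an automorphism of this graph. It maps the magnet $(e,x)$ identically onto $(e,x\mathsf c_e)$, and it maps $(k,\omega)$ identically onto $(k,\omega\mathsf c|_k)$. It maps the tree for $(e,x)$ onto the tree for $(e,x\mathsf c_e)$ in the same module, exchanging the children if $\mathsf c_{e'}=-1$.

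\medskip\noindent\emph{Step 3: the Bayes classifier succeeds.}
Put $J'=\bar m^2\Gamma^{j_0+2}$. For one of the trees, the sets $A$ in \eqref{eq:W} that consist of the root terminal and one other leaf have coefficient $J'$. Every other nonempty $A$ uses at least two of the long paths. So, up to an additive constant, the logarithm of the weight of a module is
\[
U_k(S)=-J\sum_{e\in k}S_{e,+}S_{e,-}+J'\sum_\omega S_{k,\omega}\sum_{e\in k}S_{e,\omega_e}+O(\Gamma^{2j_0}).
\]
Call the check $k$ \emph{valid} if $S_{e,\pm}=\pm x_e$ for a pattern $x$ with product $+1$, and $S_{k,\omega}=\sgn\inner{\omega,x}$ for all $\omega$. The eight valid configurations are permuted by the symmetries of the module, so they have exactly the same value of $U_k$.

We claim that, for large $j_0$, all other configurations have smaller $U_k$. Since $J'\to0$, a maximizer must have $S_{e,\pm}=\pm x_e$ for some $x$. If $x$ has product $+1$, then $|\inner{\omega,x}|=2$ for all eight $\omega$. The second term then equals $16J'$ in the valid configuration, and is at most $12J'$ otherwise. If $x$ has product $-1$, then $\sum_\omega|\inner{\omega,x}|=8$. Since $\Gamma^{2j_0}=o(J')$, the claim follows. Fix such a $j_0$, and let $\zeta>0$ be the resulting gap in $U_k$.

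Let $V(S)$ be the number of invalid checks. Comparing with a configuration in which all checks are valid, Lemma~\ref{lem:network}(a) gives $\Prob(S)\le\exp(2\eta r-K\zeta V(S))$. Taking logarithms and expectations,
\[
K\zeta\,\E V(S)\le\Ent(S)+2\eta r\le3r .
\]
Thus the expected fraction of invalid checks satisfies $\iota:=\E V(S)/(LM)\le36/(K\zeta)$.

The vector $S$ is determined by the $2M$ phases of layer $0$, the set of invalid checks, and ten phases for each invalid check (its own eight, and the two of its output). Writing $\mathsf H$ for the binary entropy function, we get
\[
\Ent(S)\le2M\log2+LM\big(\mathsf H(\iota)+10\iota\log2\big).
\]
Choose $L$ and $K$ so that this is at most $\delta r$ and $\iota\le\sqrt\kappa$. This fixes $t$, and hence $\gamma_0$. Lemma~\ref{lem:network}(c) gives the first inequality in \eqref{eq:gap}.

\medskip\noindent\emph{Step 4: local classifiers fail.}
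By Step 2, we may generate the labels by sampling $y^0$ from the model and then applying the automorphism of an independent uniform codeword $\mathsf c$. We reveal $y^0$ to the classifier.

Partition the nodes into blocks. The block of a variable $e$ consists of its two magnets. The block of a check $k$ consists of its eight magnets and its internal nodes. Given $y^0$, the labels in a block depend only on $\mathsf c_e$ or on $\mathsf c|_k$, respectively.

A block has at most $9N$ nodes. By Lemma~\ref{lem:weak}, each of the at most eight possible laws of its features is within $3\sqrt\kappa$ of one fixed law. These laws therefore share a common component of mass $1-p$, where $p=24\sqrt\kappa$. So the features can be simulated from the following observation: each block, independently, reveals its $\mathsf c_e$ or $\mathsf c|_k$ with probability $p$, and otherwise reveals nothing.

Fix a node $v$ in a magnet $u$, and consider the blocks that meet its $\ell$-neighbourhood. Enlarge this collection until it contains the variables of each of its checks, and the check that outputs each of its variables outside layer $0$. The resulting set $F$ lies within distance $\ell+2L+2$ of the block of $v$ in the factor graph.

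For large $M$ we have $n\le24LMN\le M^2$. Hence $F$ is a forest when $\ell\le c\log n$ with $c=c_L/5$ and $M$ is large. The restriction of $\mathsf c$ to $F$ is uniform among the solutions of the checks in $F$, because these solutions are parametrized by the layer-$0$ variables of $F$.

Given the observations in $F$, belief propagation on this forest is exact. Each of its messages is either uniform or a point mass. A variable sends a point mass if it is revealed, or if it receives one from another check. A check sends a point mass if it is revealed, or if it receives one from all three of its other variables.

By induction from the leaves, a variable sends a point mass with probability at most $7p$, and a check does so with probability at most $2p$. Indeed, the incoming events are independent, and
\[
p+3\cdot2p=7p,\qquad p+(7p)^3\le2p .
\]
So with probability at least $1-29p$, the block of $v$ is not revealed and receives only uniform messages. Its $\mathsf c_e$ or $\mathsf c|_k$ is then conditionally uniform.

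On this event, the conditional mean of $S_u$ is the average of the phases of $y^0$ over the two or eight magnets of the block. Let $k(u)$ be the check of that block, or any check containing its variable. If $k(u)$ is valid in $y^0$, the average is zero, because $S_{e,-}=-S_{e,+}$ and $S_{k,-\omega}=-S_{k,\omega}$. Thus every $\ell$-local classifier satisfies
\[
\E[s_vh_vS_u]\le29p+\Prob(k(u)\text{ is invalid}).
\]
Each check equals $k(u)$ for at most $16$ magnets, so $\frac1r\E\inner{z,S}\le29p+2\iota\le698\sqrt\kappa$. Lemma~\ref{lem:network}(b) now gives $1-2\cE_G(h)\le713\sqrt\kappa\le2\eps$.
\end{proof}

\subsection{Lower Bound for Efficient Classifiers}
\begin{theorem*}[Restatement of Theorem~\ref{thm:efficient}]
Assume randomized Gap-ETH. For every $\eps\in(0,1)$ there is $\gamma_0>0$ such that, for finite feature distributions with $0<\gamma\le\gamma_0$, there is $c>0$ for which every algorithm with running time $2^{cn}$ satisfies \eqref{eq:gap} on infinitely many networks.
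\end{theorem*}
\begin{proof}
We turn a formula on $n_0$ variables into a network whose phases encode a nearly satisfying assignment. The encoding can be decoded from a small correlation, and the features are weak enough to be guessed. Put
\[
\alpha=\eps/8,\qquad\theta=\delta_0/(7D),\qquad\delta_1=\min(\alpha,\delta_0/7).
\]
Throughout, $n_0$ is large.

\medskip\noindent\emph{Step 1: the encoding.}
Let $k$ be a large even constant. Take a $k$-regular graph on the variables whose nontrivial normalized eigenvalues are at most $3/\sqrt k$ in absolute value. A random regular graph has this property with high probability \cite{friedman}. Let $A_1,\dots,A_{n_0}$ be its neighbourhoods.

We build a circuit of AND and NOT gates on the input $x\in\{\pm1\}^{n_0}$. For each clause, add a subcircuit that evaluates it, and assert that its output is true. For each $j$, add a connected subcircuit of constant size that computes all $2^k$ parities $\chi_I(x)=\prod_{i\in I}x_i$, for $I\subseteq A_j$.

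Give each wire $w$ two magnets, $w$ and $w'$, and let the value of the wire be $S_wS_{w'}$. In $\{0,1\}$ values, the constraints $w=u\wedge v$, $w=\neg u$ and $w=1$ have the penalties
\[
3w+uv-2uw-2vw,\qquad(u+w-1)^2,\qquad1-w .
\]
Each is a nonnegative integer that vanishes exactly when the constraint holds. In such a penalty, replace the value of every wire $u$ by $(1+S_uS_{w'})/2$, multiply by four, and add $1-S_{u'}S_{w'}$ for each input $u$. The result vanishes exactly when the constraint holds and the primed phases of its wires agree.

For each parity wire $w$, also add $R$ further magnets $\tilde w$, called \emph{copies}, each with penalty $1-S_wS_{\tilde w}$. Choose the constant $R$ so that copies form at least a $1-\alpha$ fraction of all $r$ magnets. Then $r=\Theta(n_0)$.

Let $\Pen(S)$ be the sum of all the penalties. It is a constant plus an integer combination of products $S_uS_{v}$, and the total coefficient at each magnet is bounded. Its minimum is zero if the formula is satisfiable.

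\medskip\noindent\emph{Step 2: decoding.}
Call $z\in[-1,1]^r$ \emph{useful} if there is some $S$ with $\Pen(S)\le\delta_1n_0$ and $\inner{z,S}\ge4\alpha r$. We show that a useful $z$ yields, in time $2^{c_0n_0/4}\,\mathrm{poly}(n_0)$, an assignment that violates less than a $\delta_0$ fraction of the clauses.

Let $x$ be the assignment encoded by such an $S$. Let $z_{j,I}$ be the average of $z$ over the copies of the parity $I$ in subcircuit $j$, and define
\[
F_j(\omega)=2^{-k}\sum_{I\subseteq A_j}z_{j,I}\chi_I(\omega),\qquad\omega\in\{\pm1\}^{A_j}.
\]
By Parseval's identity, $\sum_\omega F_j(\omega)^2\le1$. So the list of pairs $(j,\omega)$ with $|F_j(\omega)|\ge\alpha$ has at most $n_0/\alpha^2$ entries.

The average of $z_uS_u$ over all copies is at least $3\alpha$. For all but at most $\alpha n_0$ indices $j$, subcircuit $j$ and its copies have zero penalty. For these $j$, the average of $z_uS_u$ over the copies is $\pm F_j(x|_{A_j})$. Hence $|F_j(x|_{A_j})|$ is at least $2\alpha$ on average over $j$. It follows that the list contains $(j,x|_{A_j})$ for at least $\alpha n_0$ indices $j$. Call these indices good.

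Let $U$ be any set of at least $\theta n_0$ variables. By the eigenvalue bound and Chebyshev's inequality, at most $36n_0/(\theta k)$ indices satisfy $|A_j\cap U|<\theta k/2$. For large $k$ this is less than $\alpha n_0$, so some good $A_j$ covers at least $\theta k/2$ elements of $U$. Choosing greedily, at most $2n_0/(\theta k)$ good sets cover all but $\theta n_0$ variables.

The decoder tries all sublists with at most $2n_0/(\theta k)$ entries, and completes each consistent one to an assignment. For large $k$, the number of sublists is at most
\[
\big(e\theta k/(2\alpha^2)\big)^{2n_0/(\theta k)}\le2^{c_0n_0/4}.
\]
One candidate differs from $x$ in at most $\theta n_0$ variables. It violates at most $(\delta_1+D\theta)n_0\le2\delta_0n_0/7$ clauses. There are at least $n_0/3$ clauses, so the claim follows.

The constants $k$ and $R$ are now fixed, and so is the bound on $r/n_0$. Choose $\kappa$ so that
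\[
15\sqrt\kappa\le\eps\qquad\text{and}\qquad e^{4\kappa r}\le2^{c_0n_0/4}.
\]

\medskip\noindent\emph{Step 3: the Bayes classifier succeeds.}
The formula may have many solutions, so we add random couplings to lower the entropy. This does not change $r$. Number the magnets $1,\dots,r$. For large integer constants $\Lambda$ and $K$, draw $\tau_1,\dots,\tau_{r-1}$ independently and uniformly from $[\Lambda]$, and put
\[
\mathcal H(S)=J\Big(K\Pen(S)-\sum_{u<r}\tau_uS_uS_{u+1}\Big).
\]
A single-edge connector contributes a factor proportional to $e^{\pm JS_uS_{v}}$, where the sign is set by the sides of its terminals. So, for a suitable constant $t$, there is a $t$-network $G$ with $\prod_TW_T\propto e^{-\mathcal H}$.

Let $\mu_\lambda=e^{-\lambda\mathcal H}/Z_\lambda$ be the Gibbs measure at inverse temperature $\lambda$. By Lemma~\ref{lem:network}(a), the law of $S$ has relative entropy at most $2\eta r$ with respect to $\mu_1$. Its relative entropy with respect to $\mu_{1/2}$ is nonnegative. That is,
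\[
\E\mathcal H(S)-\Ent(S)+\log Z_1\le2\eta r,\qquad\E\mathcal H(S)-2\Ent(S)+2\log Z_{1/2}\ge0 .
\]
Also, $2\log Z_{1/2}=2\Ent(\mu_{1/2})-\mu_{1/2}(\mathcal H)\le\Ent(\mu_{1/2})+\log Z_1$ by the Gibbs variational principle. Combining the three inequalities gives
\[
\Ent(S)\le\Ent(\mu_{1/2})+2\eta r .
\]

Under $\mu_{1/2}$, the log-odds of the event $S_uS_{u+1}=1$ equal $J\tau_u$ plus a term that does not depend on $\tau_u$. The entropy of a bit decays exponentially in the absolute value of its log-odds. So the entropy of $S_uS_{u+1}$, averaged over $\tau_u$, is at most $C_J/\Lambda$, where $C_J$ depends only on $J$. These products and $S_1$ determine $S$. Hence $\E_\tau\Ent(\mu_{1/2})\le\log2+C_Jr/\Lambda$, for every $K$.

Choose $\Lambda$ so that this is at most $\delta r/4$. With probability at least $1/2$ over $\tau$, we then have $\Ent(S)\le\delta r$. In that case, Lemma~\ref{lem:network}(c) gives the first inequality in \eqref{eq:gap}.

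Suppose that the formula is satisfiable. Comparison with a configuration of zero penalty gives $\Prob(S)\le\exp(2\eta r+2J\Lambda r-JK\Pen(S))$. As in the previous proof, this implies $JK\,\E\Pen(S)\le(3+2J\Lambda)r$. Choose $K$ so that
\begin{equation}\label{eq:pen}
\Prob(\Pen(S)>\delta_1n_0)\le2\alpha .
\end{equation}
This fixes $t$, and hence $\gamma_0$. For given features, $N$ is a constant and $n\le2Nr=O(n_0)$. Choose $c$ so that $cn\le c_0n_0/4$.

\medskip\noindent\emph{Step 4: guessing the features.}
Suppose that an algorithm $h$ with running time $2^{cn}$ satisfies \eqref{eq:gap} on only finitely many networks. Take a large satisfiable formula, and a choice of $\tau$ with $\Ent(S)\le\delta r$. Then $\cE_G(h)<1/2-\eps$.

Let $z$ be computed from the output of $h$ as in Lemma~\ref{lem:network}(b). That lemma gives $\frac1r\E\inner{z,S}\ge\eps=8\alpha$. Hence $\inner{z,S}\ge4\alpha r$ with probability at least $4\alpha$. By \eqref{eq:pen}, $z$ is useful with probability at least $2\alpha$, and this remains true conditionally on some fixed labelling $y$.

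Now run $h$ on independent features drawn from $\Qd$, which can be sampled without knowing any labels. We have $n\gamma^2\le4\kappa r$. By Lemma~\ref{lem:weak}, which is unaffected by the independent coins of $h$, the resulting $z$ is useful with probability at least $4\alpha^2e^{-4\kappa r}$.

This gives an algorithm for the formula. Repeat the following $O(\alpha^{-2}e^{4\kappa r})$ times: draw $\tau$, build $G$ from the fixed magnet, draw features from $\Qd$, run $h$, and run the decoder. Accept if some candidate violates less than a $\delta_0$ fraction of the clauses.

A satisfiable formula is accepted with probability at least $2/3$. A formula on the other side of the gap is never accepted. The running time is $2^{3c_0n_0/4}\,\mathrm{poly}(n_0)$, which contradicts the hypothesis.
\end{proof}

\section{Conclusion and Future Work}
On graphs of maximum degree $\Delta$, message passing is guaranteed to be globally Bayes optimal when $(\Delta-1)\Gamma\le1$, and this condition cannot be weakened. For two heterophilous classes, its worst-case regret is exactly half the magnetization of the regular tree. No local classifier improves on this value, and under Gap-ETH no efficient one does. Three questions remain open. (1) Our lower bounds need weak features. It would be interesting to find the threshold as a function of a given feature SNR. (2) For three or more classes, we do not know the exact regret above the threshold, and particular matrices $\bB$ may have a higher threshold. (3) The hard graphs are specially constructed. Structural conditions that exclude them, and that can be checked on real data, would be useful.

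\end{document}
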